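# The Geometry of Jumps in Deterministic Generative Dynamics via Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic diffusion sampler maps a Gaussian seed to a sample, and the sample can jump while the seed moves continuously. The nearest-point projection onto the data support jumps along its whole projection caustic. This paper asks which of these jumps the sampler inherits. We show that, along almost every line of seeds, the exact probability flow can jump only across a *bottleneck*: two data points that are diametrically opposite on a ball with no data in its interior. The result needs only compact support and a polynomial lower bound on the mass of small balls, so it covers singular and fractal data. For smooth data with nondegenerate bottlenecks we determine exactly which jumps occur. They are the finitely many bottlenecks that locally minimise length, whatever the density. Each produces a hypersurface of seeds along which the two limiting samples are constant.

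## 1 Introduction

The probability-flow equation of a diffusion model [2], or equivalently flow matching from a Gaussian source [3], defines a map $T$ from seeds to samples. It is also known as the heat-flow transport map [4]. At positive noise the flow is a diffeomorphism, but its zero-noise limit may be discontinuous. A latent interpolation then passes abruptly from one sample to another. This paper asks which pairs of samples can be joined in this way.

Sakamoto and Sakamoto [1] locate abrupt behaviour near the *projection caustic*, the set of points with several nearest points on the data support. They derive a log-sum-exp form for the free energy there and show that the score switches rapidly between branches. For data on a manifold, the caustic typically contains a hypersurface, and hence a continuum of competing pairs. An analysis of the score alone does not say which pairs become jumps of $T$.

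Work on individual trajectories has concentrated on convergence to the support [5, 10] and on finite data sets [6, 7, 9]. Pierret et al. [7] prove that the basins of a finite data set are open and simply connected. They also give a four-point example in which two neighbouring optimal-transport cells correspond to basins that do not touch. Bozorgnia [8] determines the basins of two atoms and compares those of three atoms with optimal transport. Biccari et al. [9] identify the limiting velocity at ties with a Clarke subgradient. We know of no published characterisation of the jumps for continuous data.

Computational geometry suggests an answer. Lieutier [11] constructed the generalised gradient flow of the distance to a set. In the flow complex of a finite set [12], the critical points of index one are the midpoints of Gabriel edges [13]. The corresponding pairs on a manifold are called bottlenecks [14]. These results do not determine the sampler's behaviour, because the zero-noise flow has no uniqueness in the direction of generation: a solution may leave the caustic at any moment.

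We prove that the sampler jumps only across bottlenecks. The trajectory of a seed at a jump never reaches the data. It slows to a halt at the centre of an empty ball, where the competing branches balance. Near such a trajectory the flow expands enormously in every direction spanned by these branches. Along almost every line of seeds, however, expansion transverse to the image of the line is only polynomial. The branches must therefore be collinear, which leaves two antipodal points.

**Contributions.** First, we show that every trajectory slows to a halt, and that a sufficiently concentrated posterior fixes its subsequent course. Second, we prove the bottleneck rule without any smoothness or genericity assumption on the support. Third, in the two-branch setting of [1], we show that nondegenerate locally shortest bottlenecks produce jumps and saddle bottlenecks do not. Section 2 states the results, and the appendices contain complete proofs.

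## 2 Asymptotic analysis of the generative map

### 2.1 Free energy descent and the end of a trajectory

Let $\mu$ be a probability measure with compact support $K\subset\mathbb R^D$. We assume throughout that, for some $\kappa_0,N>0$,

$$\mu(B(y,\rho))\ge \kappa_0\rho^N\qquad(y\in K,\ 0<\rho\le1).\tag{M}$$

This holds for finite data sets, for positive continuous densities on finite unions of compact submanifolds, and for self-similar measures.

Write $d(x)=\operatorname{dist}(x,K)$, and let $\Pi_K(x)$ be the set of nearest points. The projection caustic is $\mathcal C(K)=\{x:|\Pi_K(x)|>1\}$. We use the inverse noise level $s=1/\sigma$ as time. The free energy, without its Gaussian normalisation, and the posterior are

$$F(x,s)=-\frac1{s^2}\log\int e^{-s^2|x-y|^2/2}\,\mu(dy),\qquad \pi(dy)\propto e^{-s^2|x-y|^2/2}\,\mu(dy).$$

Let $m$ and $\Sigma$ be the mean and covariance of $\pi$, and put $V=\operatorname{tr}\Sigma$. The probability flow is

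$$s\,\dot x=-\nabla F=m-x.\tag{1}$$

In the variable $\xi=sx$ it reads

$$\dot\xi=m,\qquad \pi(dy)\propto e^{s\langle\xi,y\rangle-s^2|y|^2/2}\,\mu(dy),\tag{2}$$

which is regular at $s=0$. The *seed* is $z=\xi(0)$. We write $\xi(s)=\Phi_s(z)$ and $x_s(z)=\Phi_s(z)/s$. The *generative map* is

$$T(z)=\lim_{s\to\infty}x_s(z).$$

It exists almost everywhere and sends the standard Gaussian measure to $\mu$ (see Lemma B.1). Our subject is the exceptional seeds, so we begin with a statement that holds for every seed.

**Theorem 2.1 (End state of a trajectory).** *Along every trajectory, both $F$ and $H=2V+|x-m|^2$ are nonincreasing. There is a number $r(z)\ge0$ such that*

$$d(x_s)\to r(z),\qquad m-x_s\to0,\qquad V\to r(z)^2.$$

*Every limit point $c$ of the trajectory lies in the convex hull of $\Pi_K(c)$.*

*Sketch of a proof.* The posterior follows a replicator equation, and $H$ is its mean cost. The monotonicity of $F$ and $H$ forces $|x-m|$ to converge, and the dissipation of $F$ forces the limit to be zero. See Appendix A.2. ∎

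### 2.2 Jumps along a generic line: the midpoint rule

A **bottleneck** is a pair of distinct points $y_+,y_-\in K$ that both belong to $\Pi_K\big(\tfrac12(y_++y_-)\big)$. Equivalently, the open ball with diameter $[y_-,y_+]$ misses $K$.

Consider a line with unit direction $\theta$ and a seed $z$ on it. Let $T_\pm(z)$ be the essential one-sided cluster sets of $T$ along the line. Thus $y\in T_\pm(z)$ if, for every $\varepsilon>0$, the set

$$\{t\in(0,\varepsilon):|T(z\pm t\theta)-y|<\varepsilon\}$$

has positive length. We say that $T$ **jumps from $y_-$ to $y_+$** at $z$ if $T_\pm(z)=\{y_\pm\}$ and $y_+\ne y_-$.

**Theorem 2.2 (Midpoint rule).** *Fix any direction $\theta$. For almost every line with this direction, the following holds at every seed $z$ on the line. Each limit point $c$ of $x_s(z)$ has the form*

$$c=\frac{y_++y_-}{2},\qquad y_\pm\in T_\pm(z)\cap\Pi_K(c).$$

*Sketch of a proof.* A quantitative Sard argument shows that, at most late times, the posterior has almost no variance transverse to the image of the line. If $r(z)>0$, it therefore consists of two antipodal clusters of nearly equal mass. Seeds slightly to either side of $z$ favour opposite clusters. Their posteriors concentrate, and a monotonicity formula then carries their trajectories to those clusters. The full proof occupies Appendices A–C. ∎

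**Corollary 2.3 (Jumps cross bottlenecks).** *Along almost every line, if $T$ jumps from $y_-$ to $y_+$ at $z$, then $\{y_+,y_-\}$ is a bottleneck and $x_s(z)\to\frac12(y_++y_-)$.*

*Proof.* The trajectory is bounded for $s\ge1$. By Theorem 2.2, its only limit point is the midpoint, and $y_\pm$ are nearest to that point. ∎

### 2.3 Behaviour near a two-branch bottleneck: walls and saddles

**Settings: two nondegenerate branches.** Call a bottleneck with midpoint $c$ *regular* if the following hold.

1. $\Pi_K(c)=\{y_+,y_-\}$.
2. Near $y_\pm$, the set $K$ is a smooth submanifold $M_\pm$ on which $\mu$ has a smooth positive density.
3. The point $y_\pm$ is a nondegenerate minimum of $|c-\cdot|^2$ on $M_\pm$.

This is the two-branch setting of [1], except that the branch dimensions may differ or be zero.

The pair $(y_+,y_-)$ is a critical point of $|y-y'|^2$ on $M_+\times M_-$. We call the bottleneck *stable* if the Hessian there is positive definite, and a *saddle* if the Hessian has a negative eigenvalue. Put

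$$W(c)=\{z:x_s(z)\to c\}.$$

**Theorem 2.4 (Walls and saddles).** *Consider a regular bottleneck.*

*(a) If it is stable, then $W(c)$ is a nonempty connected Lipschitz hypersurface. Near any $z\in W(c)$, the map $T$ is defined and continuous off $W(c)$. It tends to $y_+$ from one side and to $y_-$ from the other. In particular, a nonempty open set of lines carries a jump from $y_-$ to $y_+$.*

*(b) If it is a saddle, then $W(c)$ has Hausdorff dimension at most $D-2$. Almost no line carries a jump between $y_-$ and $y_+$.*

*Sketch of a proof.* Trajectories that stay near $c$ are confined to the switching set. Their differences obey the linearised gradient flow of the average of the two half squared distances. This average has the same Morse index as the bottleneck. See Appendix D. ∎

**Corollary 2.5 (All jumps of smooth data).** *Let $\mu$ have a smooth positive density on a compact smooth submanifold without boundary. Suppose every bottleneck is regular and has a nonsingular Hessian. Then there are finitely many bottlenecks. Along almost every line, $T$ is continuous apart from a locally finite set of jumps, each across a stable bottleneck. Every stable bottleneck occurs on a nonempty open set of lines.*

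**Remark 2.6.** The density affects where the walls lie, but not the list of jumps. Nondegeneracy conditions of this kind are known to hold for generic submanifolds [17]. We do not use that fact.

## 3 Examples: from caustics to jumps

Suppose a $C^1$ arc of $K$ leaves $y_+$ in a direction $u$ with $\langle u,y_--y_+\rangle>0$. The arc then enters the open ball with diameter $[y_-,y_+]$, so the pair is not a bottleneck.

**The transverse cross.** Let $K$ be star-shaped about the origin. Given two distinct points, label them so that $|y_+|\ge|y_-|$, and take $u=-y_+$. This shows that $K$ has no bottleneck. The conclusion applies to a bounded version of the cross $\{x_1x_2=0\}$ studied in [1]. Its projection jumps across both diagonals, yet almost no interpolation of the sampler has a jump.

**The cusp.** Let $\gamma(a)=(a^2,a^3)$, with $a$ uniform on a symmetric interval. By symmetry, it suffices to consider distinct parameters with $a\ge|b|$. Then

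$$\langle-\gamma'(a),\gamma(b)-\gamma(a)\rangle=2a(a^2-b^2)+3a^2(a^3-b^3)>0.$$

So the second toy support of [1] has no bottleneck either.

**The ellipse.** The caustic of a noncircular ellipse is a segment. Its only bottleneck is the minor axis, which is a nondegenerate saddle. For every smooth positive density, $T$ is therefore continuous along almost every line.

**Finite data.** Here bottlenecks are Gabriel edges. In the example of [7], an equilateral triangle together with its centre, the disc on each side contains the centre. Hence almost no interpolation jumps directly between two vertices.

## 4 Discussion

**Mechanism.** Score-direction instability, which the detector of [1] measures, occurs along the whole caustic. It can make an intervention of finite size effective at finite noise. A jump requires more: arbitrarily small changes of seed must have a macroscopic effect. This needs a trajectory that stays undecided forever, and along a generic line such a trajectory can only accumulate at midpoints of bottlenecks.

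**Limitations.** The results concern the exact score, continuous time and straight interpolations. We do not know whether (M) can be removed. The necessary condition in Corollary 2.3 covers all degenerate geometries. Theorem 2.4 does not decide whether a bottleneck is realised when it is not regular, or when its Hessian is singular and positive semidefinite.

## 5 Conclusion

A generic latent interpolation jumps only between antipodal points of an empty ball, and the trajectory at the jump converges to the centre of that ball. For nondegenerate smooth data, the continuum of competing pairs on the projection caustic reduces to a finite list determined by the support alone.

## A Monotone quantities along a trajectory

Seeds range over a fixed bounded set. Since $m$ is bounded, $x_s$ is then uniformly bounded for $s\ge2$. The letters $C$ and $\kappa$ denote large and small positive constants, and $E$ denotes expectation under $\pi$.

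### A.1 Basic identities

By (2), $D_\xi m=s\Sigma\succeq0$ and $|D^k_\xi m|\le C_ks^k$. Hence the distance between two solutions of (2) never decreases. Likewise, the derivative of the forward flow between any two times has all its singular values at least $1$.

Let $Y\sim\mu$ and $Z\sim N(0,I)$ be independent. The velocity in (2) is the conditional mean of $Y$ given $sY+Z=\xi$. By the continuity equation, $\Phi_s(Z)$ has the law of $sY+Z$. Liouville's formula and a comparison of densities give

$$\det D\Phi_s(z)=\exp\int_0^s uV(u)\,du=\exp\big(s^2F(x_s,s)-|z|^2/2\big).\tag{3}$$

The Gibbs variational principle says that $\pi$ minimises $\frac12\int|x-y|^2d\nu+s^{-2}\mathrm{KL}(\nu|\mu)$ over probability measures $\nu$, with minimum $F$. Write $\mathrm{KL}=\mathrm{KL}(\pi|\mu)$. Apply (M) to the ball of radius $s^{-2}$ about a nearest point of $x$. This gives $F\le\frac12d^2+Cs^{-2}\log s$. Therefore, for $s\ge2$,

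$$0\le E\big(|x-y|^2-d^2\big)\le 2F-d^2\le \frac{C\log s}{s^2},\qquad 0\le\mathrm{KL}\le C\log s.\tag{4}$$

Along a trajectory, the exponent in (2) has derivative $s(\langle x+m,y\rangle-|y|^2)$. Thus

$$\dot\pi=-\frac s2\,(g-Eg)\,\pi,\qquad g(y)=|y-m|^2+|y-x|^2.\tag{5}$$

### A.2 Proof of Theorem 2.1

Note that $H=Eg$. The variational formula, (1) and (5) give

$$\dot F=-\frac{|x-m|^2}{s}-\frac{2\,\mathrm{KL}}{s^3},\qquad \dot H=-\frac s2\operatorname{Var}_\pi(g)-\frac{2|x-m|^2}{s}.$$

The second computation is the familiar one behind Fisher's theorem of natural selection.

Both $F$ and $H$ are nonnegative, so they converge. Write $\lim F=r^2/2$. By (4), $d\to r$ and $V+|x-m|^2=E|x-y|^2\to r^2$. Since $H$ converges, $V$ and $|x-m|^2$ converge separately. The latter has limit zero, because $\int^\infty|x-m|^2\,ds/s<\infty$.

Finally, suppose $x_{s_n}\to c$. Any weak limit of the posteriors has mean $c$, and by (4) it is supported on $\Pi_K(c)$. ∎

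### A.3 A concentrated posterior fixes the course

The next lemma is a finite-noise counterpart of Lieutier's monotonicity for the spread of the nearest points [11].

**Lemma A.1.** *For every trajectory and every time $a\ge2$,*

$$|x_{a^2}-m(a)|\le C\sqrt{V(a)\log a}+\frac{C\log a}{a}.$$

*Proof.* For $s>a$, put $u=s-a$ and $b=u^{-1}\int_a^sm$. Then

$$\dot b=\frac{m-b}{u},\qquad sx_s=ax_a+ub.$$

By the second identity, the posterior at time $s$ minimises

$$\int\Big(\frac a2|y-x_a|^2+\frac u2|y-b|^2\Big)d\nu+\frac1s\mathrm{KL}(\nu|\mu).$$

Call the minimum $\Psi(s)$. Differentiating it gives

$$\dot\Psi=\tfrac12E|y-b|^2-|m-b|^2-\frac{\mathrm{KL}}{s^2}.$$

Now use the posterior at time $s$ as a competitor in the problem at time $a$. This yields

$$Q(s):=\frac{\Psi(s)-\Psi(a)}u\ \ge\ \tfrac12E|y-b|^2-\frac{\mathrm{KL}}{as}.$$

Consequently,

$$\dot Q=\frac{\dot\Psi-Q}{u}\le-\frac{|m-b|^2}{u}+\frac{\mathrm{KL}}{as^2}.$$

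We have $Q(a+)=\dot\Psi(a)\le V(a)/2$, and (4) gives $Q\ge-Ca^{-2}\log a$. Integrating, and using (4) again, we obtain

$$\int_a^\infty u\,|\dot b|^2\,ds\le \frac{V(a)}2+\frac{C\log a}{a^2}.$$

By Cauchy–Schwarz, the displacement of $b$ over $a^{-2}\le u\le a^2$ is at most $2\sqrt{\log a}$ times the square root of the right side. Equation (5) gives $|\dot m|\le Cs$, so $|b-m(a)|\le C/a$ at $u=a^{-2}$. Finally, $|x_s-b|\le Ca/s$, which equals $C/a$ at $s=a^2$. ∎

## B Estimates along almost every line

Parametrise the lines with direction $\theta$ as $z_0+t\theta$, where $z_0\perp\theta$. For a seed on such a line, put

$$v=D\Phi_s\,\theta,\qquad e=v/|v|,\qquad V_\perp=V-\langle e,\Sigma e\rangle,\qquad L_s=\int_s^\infty|\dot x_u|\,du.$$

Thus $V_\perp$ is the posterior variance transverse to the image of the line, and $L_s$ is the remaining length of the trajectory.

### B.1 Good lines

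Estimate (6) below is a quantitative Sard theorem in the spirit of Yomdin [15]. We prove it directly.

**Lemma B.1.** *On almost every line, $T$ exists and belongs to $K$ almost everywhere. Moreover, for each bounded interval $I$ there is a constant $C$ such that, for all $s\ge2$,*

$$\sup_{t\in I}\int_0^s uV_\perp(u)\,du\le C\log s,\tag{6}$$

$$\int_I\exp\big(s^2L_s^2/16\big)\,dt\le Cs^2.\tag{7}$$

We call such a line *good*.

*Proof of (6).* Since $\dot v=s\Sigma v$, equation (3) gives

$$J:=\frac{|v|}{\det D\Phi_s}=\exp\Big(-\int_0^suV_\perp\,du\Big).$$

Fix $s\ge2$ and regard $J$ as a function of $\xi$. Then $J=|U|$, where $U=\operatorname{adj}(D\Phi_s^{-1})\,\theta$.

The linearised backward flow is a contraction, and $|D_\xi^km|\le C_ks^k$. Duhamel's formula therefore bounds the first three derivatives of $\Phi_s^{-1}$ by $s^C$. Hence $\|U\|_{C^2}\le s^C$.

Fix $R$. Choose a ball $\mathcal B$ of radius $Cs$ containing the unit neighbourhood of $\Phi_s(\bar B(0,R))$. For $\delta\in(0,1)$, let $\Omega=\mathcal B\cap\{J\le2\delta\}$. Let $\chi\ge0$ be a smooth cutoff equal to $1$ on $\mathcal B$, with bounded gradient and support in its unit neighbourhood. Let $\beta$ be truncation at $\pm3\delta$. For each component $U_i$,

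$$\int_\Omega|\nabla U_i|^2\le\int\chi\,\nabla\big(\beta(U_i)\big)\cdot\nabla U_i=-\int\beta(U_i)\operatorname{div}(\chi\nabla U_i)\le\delta s^C.$$

Thus $\int_\Omega|DU|\le\sqrt\delta\,s^C$.

Suppose a line contains a seed in $\bar B(0,R)$ with $J\le\delta$. Follow its image curve from that point for unit arclength, which is possible because $|v|\ge1$. Either $J\le2\delta$ throughout, or $J$ rises to $2\delta$. In both cases,

$$\int\mathbf 1_\Omega\,\big(1+|DU|/\delta\big)\,|v|\,dt\ge1.$$

Integrate over $z_0$ and use $|v|\,dt\,dz_0=J\,d\xi$. The set of such lines has measure at most

$$\int_\Omega J\,\big(1+|DU|/\delta\big)\,d\xi\le2\delta|\mathcal B|+2\int_\Omega|DU|\le\sqrt\delta\,s^{C_0}.$$

Take $\delta=s^{-2C_0-2}$ and $s=2^j$, and apply Borel–Cantelli for each integer $R$. Since $J$ is monotone in $s$, (6) follows.

*Proof of (7).* We have $|dx/d\sigma|=|x-m|/\sigma$. The vector $(x-m)/\sigma$ is the conditional mean of $Z$ given $Y+\sigma Z=x$. The quantity $sL_s$ is the average of its norm over $0<\sigma<1/s$. For a Gaussian seed, two applications of Jensen's inequality give

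$$\mathbb E\exp(s^2L_s^2/4)\le\mathbb E\exp(|Z|^2/4)=2^{D/2}.$$

In particular, $T$ exists almost everywhere. It has law $\mu$, because $x_s$ has the law of $Y+Z/s$.

By Fubini, $\sum_{j\ge1} j^{-2}\int_I\exp(j^2L_j^2/4)\,dt$ is finite on almost every line. Take $j=\lfloor s\rfloor$, and use $s\le2j$ and $L_s\le L_j$. ∎

### B.2 From late positions to samples

**Lemma B.2.** *Let $z$ lie on a good line. Suppose that $t_n\ge0$, $t_n\to0$, $s_n\to\infty$ and $x_{s_n}(z+t_n\theta)\to y\in K$. Then $y\in T_+(z)$. The same holds on the other side.*

*Proof.* Let $I_n$ be the interval with left end $t_n$ whose image under $\Phi_{s_n}$ has length $1/s_n$. Then $|I_n|\le1/s_n$. On $I_n$ we have $x_{s_n}\to y$ uniformly, so (4) gives $F\le\varepsilon_n\to0$ there.

All singular values of $D\Phi_s$ are at least $1$. Hence (3) gives $|v|\le\det D\Phi_{s_n}\le e^{s_n^2\varepsilon_n}$ on $I_n$, and so $|I_n|\ge s_n^{-1}e^{-s_n^2\varepsilon_n}$. By (7), on a subset of $I_n$ of positive length,

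$$L_{s_n}^2\le16\varepsilon_n+16s_n^{-2}\log(Cs_n^3)\to0.$$

On these subsets $T$ exists and tends to $y$ uniformly. ∎

## C Proof of the midpoint rule

Fix a good line, a seed $z$ on it and a limit point $c$ of its trajectory. Put $r=r(z)=d(c)$. If $r=0$, Lemma B.2 with $t_n=0$ shows that we may take $y_+=y_-=c$.

Assume now that $r>0$. Let $S\to\infty$ along a sequence with $x_S\to c$. All $o(1)$ terms refer to this limit. We use the clock $\lambda=s^2/2$, and primes denote derivatives in $\lambda$. In this clock $v'=\Sigma v$. By (5), the quantities $m$, $\Sigma$, $e$ and $V_\perp$ have bounded derivatives.

### C.1 A window with two clusters

The interval $S\le s\le S+1$ has $\lambda$-length at least $S$, and $x=c+o(1)$ on it. Put $\Lambda=\log^2S$. By (6), the interval contains a window $[\lambda_0,\lambda_0+2\Lambda]$ on which

$$\int V_\perp\,d\lambda\le \frac{C\log^3S}{S}.$$

Since $V_\perp$ is nonnegative and Lipschitz, $V_\perp\le S^{-2/5}$ throughout this window for large $S$. Consequently,

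$$|e'|=|(I-ee^\top)\Sigma e|\le\sqrt{VV_\perp}\le CS^{-1/5}.$$

Let $e_0=e(\lambda_0)$, and let $P$ be the orthogonal projection onto $e_0^\perp$. On the whole window,

$$e=e_0+o(1),\qquad E|P(y-m)|\le C\Lambda S^{-1/5}\le S^{-1/6}.\tag{8}$$

At each time in the window, define

$$\varrho=\sqrt{d(x)^2-|P(m-x)|^2},\qquad a_\pm=x+P(m-x)\pm\varrho e_0.$$

Theorem 2.1 gives $\varrho=r+o(1)$. By (4) and (8),

$$E\big|\langle y-x,e_0\rangle^2-\varrho^2\big|\le CS^{-1/6}.$$

Since $\varrho$ is bounded below, this and (8) imply

$$E\min_\pm|y-a_\pm|\le CS^{-1/6}.\tag{9}$$

Put $B_\pm=B(a_\pm,S^{-1/24})$. Since $m-x\to0$, both balls have posterior mass $\frac12+o(1)$. In particular, both meet $K$. Pass to a subsequence on which $e_0\to e_\infty$. Then

$$a_\pm\to y_\pm:=c\pm re_\infty\in\Pi_K(c).\tag{10}$$

It remains to prove that $y_\pm\in T_\pm(z)$.

### C.2 The image of the line crosses between the clusters

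Mark the quantities of a second trajectory by tildes, and put $\zeta=s(\tilde\xi-\xi)$. Then $|\zeta|$ is nondecreasing, and

$$\tilde\pi\propto e^{\langle\zeta,y\rangle}\pi,\qquad \zeta'=\tilde m-m+\zeta/s^2.\tag{11}$$

With $\Delta=\operatorname{diam}K$, the density $d\tilde\pi/d\pi$ lies between $e^{-\Delta|\zeta|}$ and $e^{\Delta|\zeta|}$.

Let $\lambda_1=\lambda_0+\Lambda$. At this time, choose $t_-<0<t_+$ so that the curve $t\mapsto s\Phi_s(z+t\theta)$ has length $1$ on each of $[t_-,0]$ and $[0,t_+]$. Note that $|t_\pm|\le1/S$.

For every $t\in[t_-,t_+]$, we have $|\zeta|\le1$ during $[\lambda_0,\lambda_1]$. By (8) and (11),

$$\tilde V\ge e^{-\Delta}V\ge\kappa,\qquad \|P\tilde\Sigma\|\le CS^{-1/6}.$$

Estimate (6) holds for all these seeds at once. Hence

$$\log\frac{|\tilde v(\lambda_1)|}{|\tilde v(\lambda_0)|}=\int_{\lambda_0}^{\lambda_1}(\tilde V-\tilde V_\perp)\,d\lambda\ge\kappa\Lambda-C\log S\to\infty.$$

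Since $|\tilde v|$ is nondecreasing,

$$|P\tilde v(\lambda_1)|\le|\tilde v(\lambda_0)|+C\Lambda S^{-1/6}|\tilde v(\lambda_1)|=o(1)\,|\tilde v(\lambda_1)|.$$

So the unit tangent of the curve is everywhere $\pm e_0+o(1)$. The sign is positive at $t=0$ by (8), and hence everywhere by continuity. For the seeds $z+t_\pm\theta$ we conclude that

$$\zeta(\lambda_1)=\pm e_0+o(1).\tag{12}$$

### C.3 Escape to one cluster

Follow the seed $z+t_+\theta$ through the second half of the window, for as long as $|\zeta|\le(12\Delta)^{-1}\log S$. During this time $d\tilde\pi/d\pi\le S^{1/12}$. By (9) and (11),

$$\tilde\pi(B_+\cup B_-)\ge1-CS^{-1/24},\qquad \frac{\tilde\pi(B_+)}{\tilde\pi(B_-)}=(1+o(1))\,e^{2\varrho\langle\zeta,e_0\rangle}.$$

Together with (8) and (11), these estimates give

$$\langle\zeta,e_0\rangle'=\varrho\tanh\big(\varrho\langle\zeta,e_0\rangle\big)+o(1),\qquad |P\zeta'|\le CS^{-1/12}.$$

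Starting from (12), the component $\langle\zeta,e_0\rangle$ therefore grows at rate at least $\kappa$, while $P\zeta=o(1)$. So $|\zeta|$ reaches $(12\Delta)^{-1}\log S$ after a time $O(\log S)$, which is within the window.

At that moment, say $s=a$, we have $\tilde\pi(B_+)\ge1-S^{-\kappa}$. Hence $\tilde V(a)\le CS^{-\kappa}$ and $\tilde m(a)\to y_+$. Lemma A.1 gives $x_{a^2}(z+t_+\theta)\to y_+$, and Lemma B.2 gives $y_+\in T_+(z)$. The same argument with $t_-$ gives $y_-\in T_-(z)$. This proves Theorem 2.2. ∎

## D Dynamics near a regular bottleneck

### D.1 Setting

We now use the time $\tau=\log s$, so that $\dot x=m-x$. Write $y_\pm=c\pm re$ with $|e|=1$, and let $P$ be the projection onto $e^\perp$. Near $c$, the projections $\Pi_\pm$ onto $M_\pm$ are smooth, as are the functions $f_\pm=\frac12\operatorname{dist}(\cdot,M_\pm)^2$. Put

$$G=\tfrac12(f_++f_-),\qquad A=-\nabla^2G(c)=\tfrac12(D\Pi_++D\Pi_-)(c)-I.$$

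The matrix $A$ is symmetric. Since $D\Pi_\pm(c)e=0$, it commutes with $P$.

Consider $\frac14(|x-y|^2+|x-y'|^2)$ on $\mathbb R^D\times M_+\times M_-$. Minimising over $(y,y')$ gives $G$, and minimising over $x$ gives $\frac18|y-y'|^2$. Both partial Hessians are positive definite. By Schur complements, $\nabla^2G(c)$ has the same index and nullity as the Hessian of the bottleneck.

Split $\mu$ into two parts by the hyperplane through $c$ normal to $e$. Let $F^\pm$ and $m^\pm$ be their free energies and posterior means. Laplace's method with a parameter, as in [1, Appendices B and C], gives the following uniformly near $c$:

$$F^\pm\to f_\pm,\qquad m^\pm\to\Pi_\pm\ \text{in }C^1,\qquad \partial_\tau m^\pm\to0.$$

Each part has posterior variance $O(s^{-2})$. With $h=F^--F^+$, we have exactly

$$m=wm^++(1-w)m^-,\qquad w=\frac1{1+e^{-s^2h}},\qquad n:=\nabla h=m^+-m^-.$$

We use two consequences.

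**Landing.** Near a smooth point of $K$, Laplace's method gives $m=\Pi_K(x)+O(e^{-2\tau})$. Hence $\dot d\le-d+Ce^{-2\tau}$, and the remaining length is at most $d+Ce^{-2\tau}$. Suppose a trajectory comes close enough to such a point at a late time. Then it converges, uniformly together with its neighbours, so $T$ is continuous near its seed.

**Escape.** Fix $\eta>0$. Suppose that at a late time a trajectory is at a point $x$ near $c$ with $\pm(f_--f_+)(x)\ge\eta$. Then $V=O(s^{-2})$ and $m=\Pi_\pm(x)+o(1)$. By Lemma A.1 and landing, $T=\Pi_\pm(x)+o(1)$, and $T$ is continuous near the seed.

### D.2 Two trajectories that stay near the midpoint

In the next lemma, $o(1)$ denotes a quantity that is uniformly small when $\rho$ is small and $\tau_1$ is large.

**Lemma D.1.** *Let two distinct trajectories converge to $c$ and stay in $\bar B(c,\rho)$ for $\tau\ge\tau_1$. Their difference $\delta=\tilde x-x$ satisfies, for $\tau\ge\tau_1$,*

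$$|\langle e,\delta\rangle|\le o(1)|P\delta|,\qquad P\dot\delta=AP\delta+o(1)|P\delta|.$$

*Proof.* On both trajectories, Theorem 2.1 gives $H\ge2r^2$. Hence

$$|x-m|^2=2E|x-y|^2-H=o(1).$$

Since $m-x=(2w-1)re+o(1)$, both $w$ and $\tilde w$ equal $\frac12+o(1)$.

Put $k=h(\tilde x)-h(x)$. Then $\tilde w-w=\beta s^2k$ with $\beta\in[\frac15,\frac14]$. Subtracting the two equations of motion gives

$$\dot\delta=A\delta+\beta s^2k\,n+o(1)|\delta|,\qquad \dot k=\beta s^2|n|^2k+O(|\delta|),\tag{13}$$

where $n=2re+o(1)$.

Choose $C_1$ large, and then $\tau_1$ large. Wherever $s^2|k|=C_1|\delta|$,

$$\frac{d}{d\tau}\big(s^2|k|-C_1|\delta|\big)\ge\Big[s^2\big(\beta|n|^2C_1-C\big)-CC_1(1+C_1)\Big]|\delta|>0.$$

So the inequality $s^2|k|\ge C_1|\delta|$ persists once it holds. By (13), it would then force $|k|$ to grow without bound, although $|k|\le C|\delta|\le C\rho$. Hence $s^2|k|<C_1|\delta|$ for all $\tau\ge\tau_1$.

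Since $k=2r\langle e,\delta\rangle+o(1)|\delta|$, the first claim follows. For the second, apply $P$ to (13) and use $Pn=o(1)$. ∎

### D.3 Proof of Theorem 2.4(b)

This is a cone version of the centre-stable manifold argument for avoiding strict saddles [16]. Split $e^\perp=E_1\oplus E_2$, where $E_1\ne0$ is the positive spectral subspace of $A$. Let $\delta_1,\delta_2$ be the corresponding components of $\delta$ in Lemma D.1. Whenever $|\delta_1|>|\delta_2|$,

$$\frac d{d\tau}\big(|\delta_1|^2-|\delta_2|^2\big)\ge\kappa\big(|\delta_1|^2-|\delta_2|^2\big).$$

This contradicts boundedness. Hence $|\delta_1|\le|\delta_2|$, and so $|\delta|\le C|\delta_2|$.

At time $\tau_1$, the trajectories covered by the lemma therefore lie on a Lipschitz graph over a subset of $E_2$. We have $\dim E_2\le D-2$. Pulling back by the flow and taking the union over integer $\tau_1$ gives $\dim_HW(c)\le D-2$. Thus almost every line misses $W(c)$, and Corollary 2.3 excludes the jump. ∎

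### D.4 Proof of Theorem 2.4(a)

Near $c$ we have $G\ge\frac12r^2+\alpha|x-c|^2$ for some $\alpha>0$, and $c$ is the only critical point of $G$. Also,

$$\tfrac12d^2=G-\tfrac12|f_+-f_-|.$$

**A dichotomy.** Fix a small $\rho$. Suppose that at a sufficiently late time a trajectory satisfies

$$|x-c|<\rho,\qquad F<\tfrac12r^2+\tfrac12\alpha\rho^2.\tag{14}$$

If it later reaches the sphere $|x-c|=\rho$, then $|f_+-f_-|\ge\alpha\rho^2$ there, because $\frac12d^2\le F$ and $F$ decreases. By escape, it lands within $C\rho$ of $y_+$ or $y_-$, and $T$ is continuous near its seed.

Otherwise it stays in the ball. By Theorem 2.1, each limit point is a convex combination of its nearest points. It must then have two nearest points and be their midpoint. This says that $\nabla G=0$ there, so the trajectory converges to $c$.

**The wall.** Choose $\rho_1\ll\rho$ so that, at all late times, (14) holds on the cylinder

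$$\mathcal Z=\{|P(x-c)|<\rho_1,\ |\langle e,x-c\rangle|\le\rho_1\}.$$

At such a time, $\mathcal Z$ splits into two relatively open sets, of points that land near $y_+$ or near $y_-$, and the set of points that converge to $c$.

On $\mathcal Z$ we have $f_--f_+=2r\langle e,x-c\rangle+O(\rho_1^2)$. By escape, the top face lands near $y_+$ and the bottom face lands near $y_-$. By connectedness, each segment of $\mathcal Z$ parallel to $e$ contains a point that converges to $c$. By Lemma D.1 this point is unique, and these points form a $1$-Lipschitz graph over the base of $\mathcal Z$. Points above the graph land near $y_+$, and points below it land near $y_-$.

Every trajectory from $W(c)$ lies in the interior of $\mathcal Z$ at all late times. So $W(c)$ is a nonempty Lipschitz hypersurface. It is connected, since any two of its points eventually lie on one such graph.

**The limits.** Let $z\in W(c)$. For arbitrarily small $\rho$, its trajectory eventually satisfies the open condition (14). All nearby seeds outside $W(c)$ therefore land within $C\rho$ of $y_+$ or $y_-$. Hence the limits from the two sides are exactly $y_\pm$.

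Finally, take a line whose image at a fixed late time meets the graph with tangent $e$. This line and all nearby lines cross the graph at an isolated point, where $T$ jumps from $y_-$ to $y_+$. ∎

### D.5 Proof of Corollary 2.5

The support has a tubular neighbourhood, so the lengths of bottlenecks are bounded below. The bottlenecks thus form a compact set of nondegenerate critical points of $|y-y'|^2$. This set is finite.

Take a good line that misses $W(c)$ for every saddle midpoint $c$, and let $z$ lie on it. If $r(z)=0$, landing shows that $T$ is continuous near $z$.

If $r(z)>0$, Theorem 2.2 places the connected limit set of the trajectory inside the finite set of midpoints. So $z\in W(c)$ for a stable bottleneck. By (10), the tangent to the image of the line tends to $\pm e$ along a sequence of times. The line therefore crosses the $1$-Lipschitz graph of Section D.4 transversally. Hence $z$ is an isolated jump across this bottleneck, and the set of jumps is locally finite. The last assertion of the corollary is Theorem 2.4(a). ∎
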